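# A SHORT PROOF OF WOLFOWITZ'S GENERALIZATION OF THE THEOREM OF GLIVENKO-CANTELLI

Claude

*Autonomous unpublished manuscript*

Let $X_j^i$ $(i=1,\dots,k;\ j=1,2,\dots)$ be independent real random variables whose laws may depend on $i$ but not on $j$. These laws are arbitrary and may have atoms. Put $X_j=(X_j^1,\dots,X_j^k)$. For $q\in\mathbb R^k$, the linear combinations $q\cdot X_j$ have the distribution function and empiric distribution function

$$F(x\mid q)=P\{q\cdot X_1<x\},\qquad F_n^*(x\mid q)=\frac1n\,\#\{j\le n:\ q\cdot X_j<x\}. \tag{1}$$

Their distance is

$$\delta_n(q)=\sup_x\,|F_n^*(x\mid q)-F(x\mid q)|. \tag{2}$$

For a fixed $q$, the Glivenko-Cantelli theorem says that $\delta_n(q)\to0$ almost surely. Wolfowitz [1] showed that the convergence is uniform in $q$.

**THEOREM.** *For every $k\ge1$, under the assumptions above,*¹

$$P\Big\{\lim_{n\to\infty}\ \sup_{q\in\mathbb R^k}\delta_n(q)=0\Big\}=1. \tag{3}$$

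We prove this by induction on dimension, using one inequality, the compactness of the sphere, and the strong law of large numbers for the frequency of a single event. The classical Glivenko-Cantelli theorem is not assumed.

The proof in [1] is written out for $k=2$. It separates large coefficients from bounded ones, and continuous laws from laws with jumps. Three other methods are known to us.

- The usual modern proof ([2]; [3], Chapter II) counts the subsets of a sample that half-spaces can cut off. It then applies symmetrization, an exponential inequality, and the Borel-Cantelli lemma. It also gives a rate of convergence, which neither (3) nor our proof does.
- The weak convergence method ([4], [5]) needs the almost sure weak convergence of empiric measures, a uniformity theorem for laws that give no mass to boundaries, and a decomposition of a general law into countably many parts carried by flats.
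- The grid method treats half-spaces as monotone sets and bounds the mass of the cells that their boundaries cut (see [6], and [7] for product laws). It requires a grid adapted to the law, some provision for atoms, and a count of boundary cells. It also relies on a restriction on the law, such as a density or a product structure.

None of these steps occurs below. Two ideas are borrowed. Shrinking a neighborhood of each parameter and passing to a finite subcover is the device of Wald [8], and a form of it appears in [1]. Treating the mass on a hyperplane in a lower dimension is the idea behind the decompositions in [4] and [5]. These two papers, with Wolfowitz's later extension to dependent coordinates [9], are the closest earlier work we know.² The simplification is to apply the induction hypothesis *inside* the covering argument, so that the law never has to be decomposed.

Let $Z_1,Z_2,\dots$ be independent random vectors in $\mathbb R^d$ with an arbitrary common law $\mu$. Let $\mu_n(B)$ be the fraction of $Z_1,\dots,Z_n$ that lie in $B$, and put $\nu_n=\mu_n-\mu$. By the strong law of large numbers,

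$$\nu_n(B)\to0\quad\text{almost surely, for each fixed Borel set }B. \tag{4}$$

For $v\in\mathbb R^d$ write $H_v=\{z\in\mathbb R^d:\ v\cdot z<0\}$.

**LEMMA.** *For each linear subspace $V$ of $\mathbb R^d$,*

$$D_n(V):=\sup_{v\in\mathbb R^d}|\nu_n(V\cap H_v)|\to0\quad\text{almost surely.} \tag{5}$$

**PROOF.** We use induction on $\dim V$. If $V=\{0\}$, every $V\cap H_v$ is empty. Otherwise let $S$ be the unit sphere of $V$. Projecting $v$ orthogonally onto $V$, or multiplying it by a positive number, leaves $V\cap H_v$ unchanged, and $H_0$ is empty. So it suffices to take the supremum over $v\in S$.

Fix $\epsilon>0$. For each $u\in S$ define the nonrandom sets

$$
\begin{aligned}
V_u&=\{z\in V:\ u\cdot z=0\},\\
B_u&=\{z\in V:\ 0<|u\cdot z|\le r_u|z|\},\\
C_u&=\{z\in V:\ |u\cdot z|>r_u|z|\},
\end{aligned}\tag{6}
$$

which partition $V$. Here $r_u>0$ is chosen so that $\mu(B_u)<\epsilon$. This is possible because $B_u$ decreases to the empty set as $r_u\downarrow0$.

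Suppose $|v-u|<r_u$. For $z\in C_u$ we have $|v\cdot z-u\cdot z|\le r_u|z|<|u\cdot z|$, so $v\cdot z$ and $u\cdot z$ have the same sign. Thus $C_u\cap H_v=C_u\cap H_u$. Splitting $V\cap H_v$ according to (6), we get

$$|\nu_n(V\cap H_v)|\ \le\ D_n(V_u)+\max\{\mu_n(B_u),\mu(B_u)\}+|\nu_n(C_u\cap H_u)|. \tag{7}$$

The right side does not involve $v$. Since $\dim V_u=\dim V-1$, the induction hypothesis and (4) show that it tends almost surely to $\mu(B_u)<\epsilon$.

Finitely many of the nonrandom open balls $\{v:|v-u|<r_u\}$ cover the compact set $S$. Hence $\limsup_n D_n(V)\le\epsilon$ almost surely. Taking $\epsilon=1,\frac12,\frac13,\dots$ proves (5). ∎

**PROOF OF THE THEOREM.** Take $Z_j=(X_j,1)\in\mathbb R^{k+1}$. Then $q\cdot X_j<x$ exactly when $Z_j\in H_{(q,-x)}$, so

$$F_n^*(x\mid q)-F(x\mid q)=\nu_n\big(H_{(q,-x)}\big). \tag{8}$$

Therefore $\sup_q\delta_n(q)=D_n(\mathbb R^{k+1})$, and the Lemma gives (3). ∎

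Three features of the argument account for its brevity.

A) The constant coordinate puts the coefficients $q$ and the threshold $x$ together on one compact sphere. Large values of either need no separate treatment, and the observations need no truncation.

B) When a hyperplane is tilted slightly, the only points that can enter or leave the half-space are those of the hyperplane $V_u$ itself and those of a thin wedge $B_u$. Because the hyperplane is left out of the wedge, the wedge can be given small mass under any law.

C) The hyperplane may have large mass, but on it we meet the same problem in one dimension fewer. We never need to ask which hyperplanes have positive mass, so continuous and discontinuous laws are treated alike.

The same proof gives two known extensions, of the kind suggested at the end of [1].

a) Independence of the coordinates of $X_j$ was not used. Thus (3) holds for independent vectors $X_j$ with any common law on $\mathbb R^k$, which is the result of [9].

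b) Independence of the vectors was used only to obtain (4). If the sequence of vectors $X_1,X_2,\dots$ is stationary and ergodic, then (4) is Birkhoff's ergodic theorem applied to an indicator, and (3) follows as before. A more general result is in [10].

Ergodicity is assumed here for the vector sequence, and remark a) of [1] should be read in this sense. Ergodicity of each coordinate sequence is not enough, even when these sequences are independent. For example, let $\theta_1,\theta_2$ be independent fair bits, $X_j^i=(\theta_i+j)\bmod2$, and $q=(1,1)$. Then $F(1\mid q)=\frac14$, but on the event $\theta_1\ne\theta_2$ we have $F_n^*(1\mid q)=0$ for every $n$.

---

¹ The supremum in (3) is measurable, because it may be taken over rational $q$ and $x$. Given $(q,x)$, choose rational $q^{(m)}$ and $x_m$ with $|q^{(m)}-q|<m^{-2}$ and $x-2/m<x_m<x-1/m$. For every $y$, the numbers $q^{(m)}\cdot y-x_m$ converge to $q\cdot y-x$, eventually from above. So the indicator of $\{y:q^{(m)}\cdot y<x_m\}$ converges pointwise to that of $\{y:q\cdot y<x\}$, and both functions in (1) pass to the limit by bounded convergence.

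² The accounts of [2]–[6], [8], and [9] are from memory, and we have not compared our argument with their texts. No result from any of the references is used in the proof.
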